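# The Critical Learning Rate of AdaGrad under Relaxed Smoothness: Matrix Preconditioners and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the largest learning rate at which coordinate-wise AdaGrad converges on non-convex $(L_0,L_1)$-smooth objectives with noise variance at most $\sigma_0^2+\sigma_1^2\|\nabla f\|^2$. In dimension $d\gtrsim\ln(e+\sigma_1)$, it is
$$\eta^\star\asymp\frac{\sqrt{\ln(e+\sigma_1\sqrt d)}}{L_1(\sqrt d+\sigma_1 d)}.$$
The convergence proof needs no coordinate-wise or tail assumption on the noise. It also covers full-matrix AdaGrad and one-sided Shampoo, and gives the rate $O(1/T)$ when $\sigma_0=0$. Under uniform smoothness, it applies to every learning rate. Above the threshold, we construct problems on which the loss grows exponentially forever. Below it, the learning rate $\eta$ enters the exponent of the complexity: with bounded variance, AdaGrad needs $\varepsilon^{-4-\Theta(\eta^2L_1^2d)}$ iterations in the worst case. Hence no fixed learning rate attains the complexity $\tilde O(\varepsilon^{-4})$ of AdaGrad-Norm.

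## 1 Introduction

Adaptive optimizers are valued because they need little tuning. AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) is the basic test of this reputation. Its variants differ in how they group the parameters, and we treat them together. Arrange the parameters as a block-diagonal matrix $w$ with $k$ rows, whose blocks may be rectangular. Gradients have the same shape.

> **Algorithm 1: The AdaGrad family**
>
> **Input:** learning rate $\eta>0$, initial point $w_1$, and $V_0=\nu_0I_k$ with $\nu_0>0$.
>
> **For** $t=1,2,\dots$: obtain a stochastic gradient $g_t$, and set
> $$V_t=V_{t-1}+g_tg_t^\top,\qquad w_{t+1}=w_t-\eta V_t^{-1/2}g_t .$$

| Method | Blocks | $k$ |
|---|---|---|
| AdaGrad-Norm | one $1\times d$ block | $1$ |
| AdaGrad (coordinate-wise) | $d$ blocks of size $1\times1$ | $d$ |
| Full-matrix AdaGrad | one $d\times 1$ block | $d$ |
| One-sided Shampoo (Xie et al., 2025; An et al., 2025) | the weight matrices | total number of rows |

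Wang et al. (2023) showed that AdaGrad-Norm converges under affine noise variance and $(L_0,L_1)$-smoothness if $\eta\lesssim 1/(L_1(1+\sigma_1^2))$. They also gave a noiseless example of divergence for $\eta\gtrsim1/L_1$, so some tuning is unavoidable.

Their treatment of AdaGrad itself is less complete. Even under uniform smoothness, it requires the variance bound to hold in every coordinate, which they show can fail for linear regression. Under $(L_0,L_1)$-smoothness, they mention an extension to AdaGrad without proof.

**How much tuning does AdaGrad need?** The obstacle is that $V_t$ depends on $g_t$, so the expected update need not be a descent direction. With one accumulator, large gradients shrink every later step, and this limits the damage. With several accumulators, the noise can act in directions whose accumulators are still small.

**Contributions.** We show that a single number decides the matter. Define
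$$\lambda=\eta L_1\sqrt k,\qquad \rho=\sigma_1\sqrt k,\qquad \Lambda=\min\{k,\ln(e+\rho)\},\qquad \mu=\lambda^2+\frac{\lambda\rho}{\sqrt\Lambda}.\tag{1}$$

- If $\mu$ is below an absolute constant, every instance of Algorithm 1 converges (Theorem 1). Under uniform smoothness, all of them converge for every $\eta$, under the usual assumptions for SGD (Corollary 2).
- If $\mu$ is above an absolute constant and $d\gtrsim\ln(e+\sigma_1)$, AdaGrad can diverge (Theorem 4). The bounds match, including the logarithm. For $\sigma_1=1$, the threshold is of order $\sqrt{\ln d}/(L_1d)$, against $1/(L_1\sqrt d)$ under the coordinate-wise noise assumption (Proposition 5).
- With bounded variance and small $\lambda$, the worst-case complexity of AdaGrad is $\varepsilon^{-4-\Theta(\lambda^2)}$ (Theorems 1 and 6). Thus the rate of AdaGrad-Norm does not extend to AdaGrad at any fixed learning rate.

**Organization of this paper.** Section 2 states the assumptions, and Section 3 explains the auxiliary function. Section 4 proves convergence. Sections 5 and 6 give the lower bounds, which are proved in the appendix. Section 7 discusses earlier work.

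## 2 Preliminary

**Notations.** We use the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, except that Hessians are measured in operator norm. The symbol $\preceq$ denotes the positive semidefinite order. We write $\mathbb E_t$ for expectation given $g_1,\dots,g_{t-1}$, and $\nabla_t=\nabla f(w_t)$. "AdaGrad" alone means the coordinate-wise method.

**Assumptions.** The objective is differentiable, and $f^*=\inf f$ is finite.

**Assumption 1 ($(L_0,L_1)$-smoothness).** There are $L_0,L_1>0$ such that, whenever $\|w'-w\|\le 1/L_1$,
$$\|\nabla f(w')-\nabla f(w)\|\le(L_0+L_1\|\nabla f(w)\|)\|w'-w\|.$$

**Assumption 2 (Affine noise variance).** There are $\sigma_0,\sigma_1\ge0$ such that
$$\mathbb E_tg_t=\nabla_t,\qquad \mathbb E_t\|g_t-\nabla_t\|^2\le\sigma_0^2+\sigma_1^2\|\nabla_t\|^2 .$$

Assumption 1 remains true if $L_1$ is increased. An $L$-smooth function satisfies it with $L_0=L$ and every $L_1>0$. Assumption 2 is the noise condition of Wang et al. (2023), with $D_0=\sigma_0^2$ and $D_1=1+\sigma_1^2$.

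We use two classical facts. First, $0\prec A\preceq B$ implies $B^{-1/2}\preceq A^{-1/2}$ (Bhatia, 1997, Chapter V). Second, a non-negative supermartingale $(M_t)$ satisfies Ville's inequality $\mathbb P(\sup_tM_t\ge a)\le\mathbb EM_1/a$.

## 3 Motivation of the auxiliary function

Wang et al. (2023) control the bias of AdaGrad-Norm by telescoping the auxiliary function $\|\nabla_t\|^2/\sqrt{V_t}$. We start from their idea and change it in three ways.

First, an eigenvalue of $V_t$ can be tiny compared with $\|\nabla_t\|^2$. A small change of the gradient can then change the auxiliary function enormously. We therefore add a floor $s_t$, proportional to the current loss:
$$\xi_t=\big\langle\nabla_t,(V_{t-1}+s_t^2I)^{-1/2}\nabla_t\big\rangle .$$
Related floors appear in the surrogate step sizes of Ward et al. (2020) and Faw et al. (2022).

Second, $\xi_t$ cannot pay for all the bias, because the noise in a direction is not bounded by the gradient in that direction. We charge only moderate noise to $\xi_t$. The rest is charged to the growth of $\ln\det V_t$, a potential familiar from Hazan et al. (2007). A very large sample raises this potential by much more than the squared length of the normalized step. This is the source of the factor $\sqrt\Lambda$.

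Third, these charges are proportional to the loss, so they compound. We remove them by discounting, in the manner of Robbins and Siegmund (1971). Our discount factor is a small negative power of $\det V_t$.

## 4 A convergence analysis of the AdaGrad family

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $\mu\le10^{-4}$. Fix $T\ge1$ and $\delta\in(0,1)$. Put $\alpha=200\mu$ and*
$$F_1=f(w_1)-f^*+\frac{L_0}{L_1^2}+\frac{\eta k\sigma_0}{\mu},\qquad
N=2\nu_0+\frac{4\sigma_0^2T}{\delta}+\nu_0\left(\frac{192(1+\sigma_1^2)F_1}{\eta\delta^2\sqrt{\nu_0}}\right)^{\frac2{1-2\alpha}}.$$
*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\|\nabla f(w_t)\|^2\le\frac{48F_1}{\eta\delta T}\Big(\frac N{\nu_0}\Big)^{\alpha}\sqrt N .$$

The bound is $O(1/T)$ if $\sigma_0=0$, and $O(T^{-1/2+\alpha})$ otherwise, where $\alpha\le0.02$. In particular, $\min_{t\le T}\|\nabla f(w_t)\|\to0$ almost surely.

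**Corollary 2.** *Let $f$ be $L$-smooth, let Assumption 2 hold, and put $\iota=\ln(e+\sigma_0^2T)$. For every $\eta>0$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\|\nabla f(w_t)\|^2=O\Big(\frac{\iota^4}{T}+\frac{\sigma_0\iota^2}{\sqrt T}\Big),$$
*with a constant independent of $T$.*

*Proof.* Choose $L_1$ so that $\mu=10^{-4}/\iota$. Since $\mu\le\lambda(1+\rho)$, we have $1/L_1=O(\iota)$ and $F_1=O(\iota^2)$. Since $\alpha=0.02/\iota$, it follows that $N=O(\sigma_0^2T+\iota^4)$ and $N^\alpha=O(1)$. Apply Theorem 1. ∎

**Remark.** Under Assumption 1, choosing $\eta$ so that $\mu=10^{-4}/\iota$ likewise gives the rate $\tilde O(T^{-1/2})$. This choice depends on $T$, and Section 6 shows that AdaGrad needs such a dependence. For AdaGrad-Norm, Theorem 1 allows $\eta$ of order $1/(L_1(1+\sigma_1))$. This range is wider than that of Wang et al. (2023) for large $\sigma_1$, although their bound has no loss in the exponent.

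**Proof of Theorem 1.** Define
$$F_t=f(w_t)-f^*+\frac{L_0}{L_1^2}+\frac{\eta k\sigma_0}\mu,\qquad s_t=\frac{6\mu F_t}{\eta k},\qquad K=\frac{e^\Lambda}{\sqrt\Lambda}.$$
Since $K\le e+\rho/\sqrt\Lambda$, we have $K\lambda\le e\sqrt\mu+\mu$. The hypothesis therefore gives
$$\lambda^2\le\mu\le10^{-4},\qquad K\ge e,\qquad K\lambda\le\tfrac1{30},\qquad K\lambda^2\le e\mu .\tag{2}$$

Integrating Assumption 1 gives, for $\|w'-w\|\le1/L_1$,
$$|f(w')-f(w)-\langle\nabla f(w),w'-w\rangle|\le\tfrac12(L_0+L_1\|\nabla f(w)\|)\|w'-w\|^2.\tag{3}$$
Taking $w=w_t$ and $w'=w_t-\nabla_t/(L_0+L_1\|\nabla_t\|)$ yields
$$\|\nabla_t\|^2\le2(f(w_t)-f^*)(L_0+L_1\|\nabla_t\|).$$
Solving this quadratic inequality, we obtain
$$\|\nabla_t\|\le2L_1F_t,\qquad L_0+L_1\|\nabla_t\|\le3L_1^2F_t .\tag{4}$$

Stage I builds a supermartingale from $F_t$ and $\xi_t$. Stage II turns it into a bound on the gradients.

**Stage I: Bounding the bias.** The main estimate is deterministic and does not require the matrices to commute.

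**Lemma 3.** *Let $V\succ0$ be a $k\times k$ matrix, $s>0$, $1\le\Lambda\le k$ and $K=e^\Lambda/\sqrt\Lambda$. For matrices $\nabla,n$ of the same shape with $k$ rows, put*
$$g=\nabla+n,\qquad V'=V+gg^\top,\qquad u=V'^{-1/2}g,\qquad \ell=\min\Big\{k,\ln\frac{\det V'}{\det V}\Big\},$$
$$P=(V+s^2I)^{-1/2},\qquad P'=(V'+s^2I)^{-1/2},\qquad \xi=\langle\nabla,P\nabla\rangle,\qquad\xi'=\langle\nabla,P'\nabla\rangle .$$
*Then $\|u\|^2\le\ell$, $\xi'\le\xi$, and*
$$\langle\nabla,u\rangle\ge\xi+\langle P\nabla,n\rangle-\sqrt{\xi\ell}\Big(\sqrt s+\frac{2\|n\|}{\sqrt{s\Lambda}}\Big)-s\ell-K(\xi-\xi').$$

*Proof.* The matrix $uu^\top=I-V'^{-1/2}VV'^{-1/2}$ has eigenvalues $x_i\in[0,1)$, and $\prod_i(1-x_i)=\det V/\det V'$. Hence $\|u\|^2=\sum_ix_i\le\ell$.

Let $x=\max_ix_i\le\min\{1,\ell\}$. Then
$$(1-x)(V'+s^2I)\preceq V+s^2I\preceq V'+s^2I .$$
Taking inverse square roots gives $\sqrt{1-x}\,P\preceq P'\preceq P$. Thus $Q=P-P'$ and $\theta=\xi-\xi'=\langle\nabla,Q\nabla\rangle$ satisfy
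$$0\preceq Q\preceq xP\preceq\frac xsI,\qquad 0\le\theta\le x\xi .\tag{5}$$

Next, $u-P'g=P'Eu$, where $E=(V'+s^2I)^{1/2}-V'^{1/2}$ satisfies $0\preceq E\preceq sI$. Since $\|P'\nabla\|^2\le\xi'/s$, we get $|\langle\nabla,u-P'g\rangle|\le\sqrt{s\xi\ell}$. Expanding $\langle\nabla,P'g\rangle$ now gives
$$\langle\nabla,u\rangle\ge\xi-\theta+\langle P\nabla,n\rangle-\sqrt{s\xi\ell}-\langle\nabla,Qn\rangle.\tag{6}$$

Put $X=\langle n,Qn\rangle^{1/2}$. Then $|\langle\nabla,Qn\rangle|\le\sqrt\theta X$ by Cauchy–Schwarz, and $X^2\le x\|n\|^2/s$ by (5). Let $\kappa=\frac12\Lambda e^{\Lambda/8}$. There are three cases.

*Case 1: $\ell\ge\Lambda/4$.* Using $x\le1$,
$$\sqrt\theta X\le\frac{\sqrt\xi\,\|n\|}{\sqrt s}\le\frac{2\sqrt{\xi\ell}\,\|n\|}{\sqrt{s\Lambda}}.$$

*Case 2: $\|n\|\le\kappa s$.* Using $x\le\ell$,
$$\sqrt\theta X\le\kappa\sqrt{\theta s\ell}\le s\ell+\kappa^2\theta/4 .$$

*Case 3: $\ell<\Lambda/4$ and $\|n\|>\kappa s$.* Here $\ell<k$, so
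$$e^\ell=\det(I+V^{-1/2}gg^\top V^{-1/2})\ge1+\|V^{-1/2}g\|^2 .$$
Both $P^2$ and $P'^2$ are at most $V^{-1}$, so $\|Qg\|\le2e^{\Lambda/8}$. Therefore
$$X^2=\langle n,Qg\rangle-\langle n,Q\nabla\rangle\le2e^{\Lambda/8}\|n\|+\sqrt\theta X\le\frac{4\|n\|^2}{s\Lambda}+\sqrt\theta X .$$
This implies $X\le\sqrt\theta+2\|n\|/\sqrt{s\Lambda}$. Since $\theta\le\ell\xi$,
$$\sqrt\theta X\le\theta+\frac{2\sqrt{\xi\ell}\,\|n\|}{\sqrt{s\Lambda}}.$$

Insert these bounds into (6). The total coefficient of $\theta$ is at most $2+\kappa^2/4$. For $\Lambda\ge1$,
$$\frac{2+\kappa^2/4}{K}=2\sqrt\Lambda e^{-\Lambda}+\frac{\Lambda^{5/2}e^{-3\Lambda/4}}{16}\le0.74+0.11<1,$$
which proves the lemma. ∎

Apply Lemma 3 with $V=V_{t-1}$, $s=s_t$, $\nabla=\nabla_t$ and $g=g_t$. Attach the index $t$ to its other quantities. By Assumption 2 and (4),
$$(\mathbb E_t\|n_t\|^2)^{1/2}\le\sigma_0+2\sigma_1L_1F_t\le\frac{3\sqrt\Lambda\,\mu F_t}{\eta k}=\frac{\sqrt\Lambda\,s_t}2 .$$
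Take conditional expectations in the lemma. Cauchy–Schwarz and $2\sqrt{ab}\le a/2+2b$ give
$$\mathbb E_t\langle\nabla_t,u_t\rangle\ge\tfrac12\xi_t-3s_t\mathbb E_t\ell_t-K\,\mathbb E_t(\xi_t-\xi_t').\tag{7}$$

The step has length $\eta\|u_t\|\le\eta\sqrt{\ell_t}\le\lambda/L_1$. So (3), (4) and Assumption 1 give
$$(1-3\lambda)F_t\le F_{t+1}\le F_t-\eta\langle\nabla_t,u_t\rangle+\frac{3\mu}{2k}F_t\ell_t,\tag{8}$$
$$\|\nabla_{t+1}-\nabla_t\|^2\le9\eta^2L_1^4F_t^2\ell_t .$$

We next compare $\xi_{t+1}$ with $\xi_t'$. Put $y=1/(10K)$. By (2) and (8), $s_{t+1}\ge(1-y)s_t$. Young's inequality then gives
$$\begin{aligned}\xi_{t+1}&\le\frac{\langle\nabla_{t+1},P_t'\nabla_{t+1}\rangle}{1-y}\le\frac{1+y}{1-y}\Big(\xi_t'+\frac{\|\nabla_{t+1}-\nabla_t\|^2}{ys_t}\Big)\\&\le\xi_t'+\frac{\xi_t}{4K}+\frac{99K\eta^2L_1^4F_t^2\ell_t}{s_t}.\end{aligned}$$
After multiplication by $\eta K$, the last term equals $16.5(K\lambda^2)^2F_t\ell_t/(k\mu)$. By (2), this is at most $122\mu F_t\ell_t/k$.

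Let $\Phi_t=F_t+\eta K\xi_t$. Combining the last estimate with (7) and (8), the terms in $\xi'_t$ cancel, and
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac\eta4\xi_t+\frac{142\mu}kF_t\,\mathbb E_t\ell_t .$$
Since $\Phi_{t+1}\ge0.97F_t$ and $\alpha\ell_t/k\le0.02$, we also have
$$\Phi_{t+1}(1-e^{-\alpha\ell_t/k})\ge0.96\,\alpha F_t\ell_t/k\ge142\mu F_t\ell_t/k .$$
Subtracting gives
$$\mathbb E_t\big[e^{-\alpha\ell_t/k}\Phi_{t+1}\big]\le\Phi_t-\frac\eta4\xi_t.\tag{9}$$

**Stage II: Bounding $\sum_t\|\nabla_t\|^2$.** Let $\Gamma_t=\exp(-\frac\alpha k\sum_{j<t}\ell_j)$. By (9), the process
$$\Gamma_t\Phi_t+\frac\eta4\sum_{j<t}\Gamma_j\xi_j$$
is a non-negative supermartingale. It starts at $\Phi_1\le3F_1$, because (2) and (4) give $\eta K\xi_1\le\eta K\|\nabla_1\|^2/s_1\le2F_1$.

Put $R=6F_1/(\eta\delta)$. By Ville's inequality, with probability at least $1-\delta/2$,
$$\sup_t\Gamma_tF_t\le\eta R,\qquad\sum_{t\ge1}\Gamma_t\xi_t\le4R.\tag{10}$$

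Put $\Omega=(N/\nu_0)^\alpha$, $S=8R\Omega\sqrt N$ and $S_t=\sum_{j\le t}\|\nabla_j\|^2$. The theorem asserts that $S_T\le S$. The definition of $N$ ensures that
$$\sqrt N\ge32(1+\sigma_1^2)R\Omega/\delta .$$
Since $S_t$ is determined before $g_t$ is drawn, Markov's inequality shows that, with probability at least $1-\delta/2$,
$$\sum_{t\le T}\|g_t\|^2\mathbf 1\{S_t\le S\}\le\frac2\delta\big(\sigma_0^2T+(1+\sigma_1^2)S\big)\le N-\nu_0.\tag{11}$$

Suppose that (10) and (11) hold, and that $t^*\le T$ is the first time with $S_{t^*}>S$. For $t\le t^*$, (11) gives $V_{t-1}\preceq NI$, and hence $\Gamma_t\ge1/\Omega$. Then (10) gives $s_t\le R\Omega\le\sqrt N$, so $\xi_t\ge\|\nabla_t\|^2/\sqrt{2N}$. Using (10) again,
$$S_{t^*}\le\sqrt{2N}\,\Omega\sum_t\Gamma_t\xi_t\le4\sqrt2\,R\Omega\sqrt N<S .$$
This contradiction proves the theorem. ∎

## 5 Divergence of AdaGrad above the threshold

We say that a run *diverges* if $f(w_t)$ and $\|\nabla f(w_t)\|$ grow exponentially in $t$. An oracle is *memoryless* if $g_t=g(w_t,\zeta_t)$ with independent, identically distributed $\zeta_t$.

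**Theorem 4.** *There are absolute constants $C_1,C_2$ such that the following holds for AdaGrad, with any $\nu_0,L_0,L_1>0$ and $\sigma_0,\sigma_1\ge0$.*

*(a) If $d\ge2$ and $\lambda\ge C_1$, there is a positive objective satisfying Assumption 1 on which AdaGrad diverges with exact gradients.*

*(b) Suppose that $d\ge C_2\ln(e+\rho)$ and $\mu\ge C_2$. For every $\delta\in(0,1)$, there are a positive objective and a memoryless oracle, satisfying Assumptions 1 and 2, on which AdaGrad diverges with probability at least $1-\delta$.*

The proof is in Appendix B. The condition $\mu\asymp1$ is equivalent to $\lambda\asymp\sqrt\Lambda/(1+\rho)$. Theorems 1 and 4 therefore give the threshold stated in the abstract.

In part (b), $\ln f$ is a sum of staircases and one linear term. The oracle spends its variance on one coordinate at a time and pushes that coordinate up a stair. To remain unbiased, it must occasionally return a very large gradient, which disables the coordinate for a while. Meanwhile, the other coordinates raise $f$ until the large accumulator is negligible again.

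This strategy moves the variance between coordinates. The next result, proved in Appendix C, shows that the threshold changes when this is forbidden.

**Proposition 5.** *Let Assumption 1 hold. Suppose that AdaGrad receives unbiased gradients with*
$$\mathbb E_t(g_{t,i}-\partial_if(w_t))^2\le\sigma_0^2/d+\sigma_1^2\,\partial_if(w_t)^2\quad\text{for every }i .$$
*If $(1+\sigma_1^2)\lambda\le10^{-2}$, the conclusion of Theorem 1 holds with $\mu$ replaced by $(1+\sigma_1^2)\lambda^2$.*

For $\sigma_1=1$, Proposition 5 and Theorem 4(a) give a threshold of order $1/(L_1\sqrt d)$. Under Assumption 2 alone, it is of order $\sqrt{\ln d}/(L_1d)$. So the coordinate-wise assumption is not needed for convergence, but it raises the threshold by a factor of order $\sqrt{d/\ln d}$.

## 6 The convergence exponent below the threshold

Theorem 1 loses a factor $T^\alpha$ relative to AdaGrad-Norm. A loss of this kind is unavoidable, even with bounded variance and in a fixed dimension.

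**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Fix $d\ge6$ and $\eta,\nu_0,L_0,L_1,\sigma_0,\Delta>0$. For all sufficiently small $\varepsilon$, there are an objective with $f(w_1)-f^*\le\Delta$ and a memoryless oracle, satisfying Assumptions 1 and 2 with $\sigma_1=0$, such that AdaGrad has*
$$\|\nabla f(w_t)\|\ge\varepsilon\qquad\text{for all }t\le\varepsilon^{-4-c\min\{1,\lambda^2\}}$$
*with probability tending to one as $\varepsilon\to0$.*

The proof is in Appendix D. Conversely, if $\sigma_1=0$ and $\lambda\le10^{-2}$, Theorem 1 shows that $O(\varepsilon^{-4-1700\lambda^2})$ iterations suffice. The worst-case complexity is therefore
$$\varepsilon^{-4-\Theta(\eta^2L_1^2d)} .$$
Bounded variance implies the coordinate-wise assumption of Wang et al. (2023). Hence the extension to AdaGrad that they mention cannot have the rate of their AdaGrad-Norm theorem.

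**Remark.** Theorems 4 and 6 hold, with $d$ replaced by $k$, for every instance of Algorithm 1 whose blocks have at least as many columns as rows. Place the $k$ variables on the diagonals of the blocks. Then $V_t$ stays diagonal, and the method reduces to AdaGrad. This includes one-sided Shampoo with the preconditioner on the shorter side.

## 7 Related works

**AdaGrad under affine noise variance.** After Ward et al. (2020), AdaGrad-Norm was analyzed without bounded gradients by Faw et al. (2022), Attia and Koren (2023), and Wang et al. (2023). The last work is the closest to ours. Hong and Lin (2024) treat coordinate-wise AdaGrad under almost-sure or light-tailed affine noise. Under relaxed smoothness, their learning rate depends on the horizon. Liu et al. (2024) and Liu (2026) use coordinate-wise smoothness and noise conditions.

**Matrix preconditioners.** Xie et al. (2025), An et al. (2025) and Kovalev (2025) analyze structured preconditioners. Gratton and Toint (2026) give a unified non-convex analysis under a different variance condition. We know of no earlier guarantee for non-diagonal AdaGrad under Assumptions 1 and 2 alone.

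**Relaxed smoothness and divergence.** Assumption 1 comes from J. Zhang et al. (2020) and B. Zhang et al. (2020). Faw et al. (2023) prove convergence of AdaGrad-Norm under it for $\sigma_1<1$, and show failure over a finite horizon when $\sigma_1$ grows with that horizon. Crawshaw and Liu (2025) prove lower bounds on the coefficient of $\varepsilon^{-4}$. Besançon and Le (2026) study deterministic convex problems, with dimension-dependent sufficient learning rates and a divergence example.

Our constructions borrow several ideas. Theorem 4(a) is a closed-form variant of the example of Wang et al. (2023), with replicated coordinates. Bias from rare large gradients goes back to Reddi et al. (2018), and the bias of sign-like updates was studied by Karimireddy et al. (2019). Crawshaw and Liu (2025) inject noise into one coordinate at a time, using a new coordinate at each step. Theorem 4(b) reuses a fixed set of coordinates forever.

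## 8 Conclusion

We found the critical learning rate of AdaGrad under relaxed smoothness and affine noise variance, and showed that smaller learning rates still affect the convergence exponent. The upper bound holds for the whole family in Algorithm 1.

Some cases remain open. Our lower bounds do not cover full-matrix AdaGrad, and Theorem 4(b) does not cover $k\lesssim\ln(e+\sigma_1)$. We proved that the loss in the exponent has the right order only for $\sigma_1=0$. The absolute constants in the upper and lower bounds are also far apart.

## Appendix A. Preparations

In the lower bounds, the run starts at $w_1=0$, and $C$ denotes an absolute constant that may change between occurrences. The *accumulator* of a coordinate is its diagonal entry of $V_t$.

We may take $\eta=1$, so that $L_1=\lambda/\sqrt d$. Indeed, replacing $f(w)$ by $\eta f(w/\eta)$ turns a run with learning rate $1$ into a run with learning rate $\eta$ and the same gradients. It divides $L_0$ and $L_1$ by $\eta$, so it preserves $\lambda$.

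**Lemma 7.** *If $f$ is $C^2$ and $\|\nabla^2f\|\le\frac12(L_0+L_1\|\nabla f\|)$ everywhere, then Assumption 1 holds.*

*Proof.* Let $r=\|w'-w\|\le1/L_1$. Grönwall's inequality along the segment gives
$$\|\nabla f(w')-\nabla f(w)\|\le\tfrac r2(L_0+L_1\|\nabla f(w)\|)e^{L_1r/2},$$
and $e^{1/2}<2$. ∎

For $f=f_0e^h$, we will use the bound
$$\|\nabla^2f\|\le\Big(\|\nabla h\|+\frac{\|\nabla^2h\|}{\|\nabla h\|}\Big)\|\nabla f\|.\tag{12}$$

**Lemma 8.** *Suppose that $f$ does not depend on the last coordinate. Consider a history-dependent oracle that returns zero in that coordinate, has finitely many possible outputs after each history, and satisfies Assumption 2 with strict inequality. Then there is a memoryless oracle satisfying Assumption 2 under which the other coordinates of AdaGrad have the same law.*

*Proof.* Go through the histories in order of length. To each possible next output, append $\pm a$ in the last coordinate, with a fair sign and with $a>0$ small enough to preserve the variance bound.

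The last coordinate then moves by $\mp a/\sqrt{\nu+a^2}$, where $\nu$ is its accumulator. This distance is strictly increasing in $a$. So we can choose $a$ such that both new positions differ from the finitely many positions assigned so far.

The iterate now determines the history. Use the corresponding distribution at each of the countably many reachable points, and the exact gradient elsewhere. ∎

**The staircase.** Fix a non-decreasing $C^2$ function $\psi$ such that
$$\psi(v+1)=\psi(v)+1,\qquad\psi=0\text{ on }[-\tfrac14,\tfrac14],\qquad\psi'\le4,\qquad|\psi''|\le26 .$$
For example, take $\psi'(v)=2-2\cos(4\pi v-\pi)$ on $[\frac14,\frac34]$.

**Kicks.** Let $a_0=\sqrt{7/20}$ and $\omega=\sqrt{7/108}$. Consider three coordinates with positions $z_i\in\omega\mathbb Z$ and accumulators $\nu_i$. A *kick* chooses one of them uniformly. It returns $2a_0\sqrt{\nu_i}$ for that coordinate and $-a_0\sqrt{\nu_i}$ for each of the others.

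A kick has mean zero and squared norm at most $1.4\sum_i\nu_i$. It multiplies each accumulator by at most $2.4<e$. The chosen coordinate moves down by $3\omega$, and the other two move up by $2\omega$. Thus the positions stay in $\omega\mathbb Z$, where $\psi'(z_i/\omega)=0$, and
$$\sum_{i=1}^3\psi(z_i/\omega)\quad\text{increases by exactly }1 .$$

## Appendix B. Proof of Theorem 4

### B.1 Exact gradients

Let $m=\lfloor d/2\rfloor$, and use coordinates $x_1,\dots,x_m,y_1,\dots,y_m$. Put
$$X=\frac2{\sqrt3\,m}\sum_ix_i,\qquad Y=\frac2{\sqrt3\,m}\sum_iy_i,\qquad h=(\ln 2)\Big(X+2Y-\frac3{2\pi}\sin2\pi Y\Big),$$
and let $f=f_0e^h$. Everywhere, $\|\nabla h\|\asymp m^{-1/2}$ and $\|\nabla^2h\|\le C/m$. By (12) and Lemma 7, Assumption 1 holds if $C_1$ is large enough.

When $Y$ is an integer,
$$\partial_{x_i}f=-\partial_{y_i}f=\frac{2\ln2}{\sqrt3\,m}f .$$
Choose $f_0$ so that this value is $\sqrt{3\nu_0}$ at the origin. By induction, step $t$ brings each of these $2m$ accumulators to $4^t\nu_0$ and moves each coordinate by $\sqrt3/2$. It therefore lowers $X$ by one, raises $Y$ by one, and doubles both $f$ and $\|\nabla f\|$. ∎

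### B.2 Multiplicative noise

If $\lambda\ge C_1$, use part (a). Otherwise, $\lambda\rho/\sqrt\Lambda\ge C_2-C_1^2$.

**Parameters.** Let $m$ be the largest even integer with $2m+5\le d$. Put
$$\tau=\Big\lfloor\frac{c_1\rho^2}\Lambda\Big\rfloor,\qquad U=m\tau,\qquad J=\lceil\ln\tau\rceil+3,\qquad p=\frac1{32J\tau},\qquad\beta=\frac{e^{-32}}{\sqrt U}.$$
The absolute constant $c_1\le1$ is fixed in Step 2, and $C_2$ is chosen afterwards. The constants $C$ depend on neither. For large $C_2$, we have
$$\Lambda=\ln(e+\rho),\qquad m\ge\max\{4,d/4\},\qquad\tau\ge4,\qquad2^m\ge U,$$
where the last inequality uses $\tau\le e^{2\Lambda}$. Moreover, $\lambda^2\tau$ exceeds any prescribed absolute constant. We also have $J\le6\Lambda$ and $2e/p\le e^{2J}$.

**Objective.** Use one coordinate $x$, two teams of $m$ *working* coordinates $y_i$, and three *reserve* coordinates $z_i$. At least one coordinate remains for Lemma 8. Let $f=f_0e^h$, where $f_0$ is chosen later and
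$$h=\beta x+\frac8m\Psi,\qquad\Psi=\sum_{i=1}^{2m}\psi\Big(\frac{y_i}{\sqrt\tau}\Big)+\frac1\tau\sum_{i=1}^3\psi\Big(\frac{z_i}\omega\Big).$$
Then $\beta\le\|\nabla h\|\le C/\sqrt U$ and $\|\nabla^2h\|\le C/U$. Since $L_1^2U\ge\lambda^2\tau/4$ is large, (12) and Lemma 7 give Assumption 1. Write $f_t=f(w_t)$ for $t\ge1$, and note that
$$0\le\partial_{y_i}f\le\frac{32f}{m\sqrt\tau}.\tag{13}$$

**Pushes.** Consider a working coordinate $y$ with accumulator $b^2$. A *push* returns, in that coordinate,
$$-\frac b{\sqrt{\tau-1}}\ \text{ with probability }1-p,\qquad\frac1p\Big(\partial_yf+\frac{(1-p)b}{\sqrt{\tau-1}}\Big)\ \text{ with probability }p .$$
It is unbiased, and its variance is at most
$$\frac1p\Big(\partial_yf+\frac b{\sqrt{\tau-1}}\Big)^2.\tag{14}$$

The first outcome raises $y$ by exactly $1/\sqrt\tau$ and multiplies $b$ by $\sqrt{\tau/(\tau-1)}\le e^{1/\tau}$. The second outcome, a *failure*, lowers $y$ by less than one. An *attempt* consists of $\tau$ pushes, stopped early if one fails.

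**Oracle.** Every coordinate that is not being pushed or kicked receives its exact partial derivative. There are no pushes or kicks in the first $U$ steps.

After that, time is divided into *slots* of $\tau$ steps and *eras* of $Jm$ slots. The two teams take eras in turn. Within an era:

- While fewer than $m/2$ failures have occurred, each slot holds one attempt. Attempts go in cyclic order to the team members that have not failed in this era.
- After $m/2$ failures, each remaining slot consists of $\tau$ kicks of the reserve.

The reserve always has zero partial derivatives, so this oracle is unbiased. We first show that it forces growth, and then check its variance.

**Step 1: Exponential growth.** The function $h$ is separable and non-decreasing in each coordinate. Only a successful push or a kick can increase it, and the increase is at most $32/U$ per step.

For $t>U$, the accumulator of $x$ is therefore at least $Ue^{-64}\beta^2f_t^2$. So $\beta x$ decreases by at most $\beta e^{32}/\sqrt U=1/U$ per step.

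To bound $\Psi$, define
$$\mathcal L=\sum_{i=1}^{2m}\Big\lfloor\frac{y_i}{\sqrt\tau}+\frac14\Big\rfloor+\frac1\tau\sum_{i=1}^3\psi\Big(\frac{z_i}\omega\Big).$$
Then $\mathcal L\le\Psi\le\mathcal L+2m$.

Under exact gradients, $y_i/\sqrt\tau$ moves only when it lies in $(j+\frac14,j+\frac34)$ for an integer $j$. It then moves down by less than $\frac12$. Hence it does not change its term in $\mathcal L$, and $y_i$ travels at most $\sqrt\tau$ between two attempts.

A slot without failure raises $\mathcal L$ by exactly one. Any slot, or part of a slot, lowers it by at most one. Among $r$ consecutive slots, the number of failures is at most
$$\Big(\frac r{Jm}+2\Big)\frac m2\le\frac r4+m .$$
For $U<t'\le t$, the interval from $t'$ to $t$ contains at least $(t-t')/\tau-2$ complete slots and at most two partial ones. It follows that
$$\Psi(w_t)-\Psi(w_{t'})\ge\frac{t-t'}{2\tau}-5m .$$
Including the decrease of $\beta x$, we obtain, for every sequence of outcomes,
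$$e^{3(t-t')/U-40}\le\frac{f_t}{f_{t'}}\le e^{32(t-t')/U}\qquad(U<t'\le t).\tag{15}$$
Also, $f_{U+1}\ge f_0e^{-\beta U}$, because $x$ moves by less than one per step.

**Step 2: The variance of a push.** Fix a working coordinate. Let its attempts start at times $t_1<t_2<\cdots$, and let $B_i$ be its value of $b$ just before time $t_i$. Taking $f_0$ large ensures that $B_1=\sqrt{\nu_0}\le f_{t_1}/m$.

The schedule gives $t_{i+1}-t_i\ge U/2$. If attempt $i$ fails, the other team has a full era before the next attempt, so $t_{i+1}-t_i\ge JU$.

Until a failure, $b\le eB_i$ during attempt $i$. A failure raises $b$ to at most $(2eB_i+\partial_yf)/p$. By (13), (15) and $2e/p\le e^{2J}$, the attempt therefore ends, in either case, with
$$b\le e^{2(t_{i+1}-t_i)/U}\big(B_i+Cf_{t_i}/m\big).$$

Between attempts, a step raises $b$ by at most $\partial_yf$ times the distance moved. The total distance is at most $\sqrt\tau$. By (13) and (15), these steps add at most $Cf_{t_{i+1}}/m$ to $b$.

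Unrolling this recursion and using (15),
$$B_i\le\frac Cm\sum_{j\le i}e^{2(t_i-t_j)/U}f_{t_j}\le\frac{Cf_{t_i}}m\sum_{j\le i}e^{-(t_i-t_j)/U}\le\frac{Cf_{t_i}}m .$$
Thus $b\le Cf_t/m$ at every push. By (13), (14) and $\|\nabla_t\|\ge\beta f_t$, the variance of a push is at most
$$\frac{Cf_t^2}{pm^2\tau}\le\frac{CJ\tau}m\|\nabla_t\|^2\le Cc_1\sigma_1^2\|\nabla_t\|^2 .$$
Fix $c_1$ so that this is at most $\frac12\sigma_1^2\|\nabla_t\|^2$.

**Step 3: The variance of a kick.** Generate the failures from independent coins of bias $p$, one for each step. Mark a slot if any of its coins indicates failure. Call an era *bad* if it has at least $m/2$ marked slots.

Kicks occur only in bad eras. Eras are bad independently, each with the same probability, which is at most
$$\binom{Jm}{m/2}(\tau p)^{m/2}\le(e/16)^{m/2}\le2^{-m}\le1/U .$$

Let $Z_t$ count the steps before time $t$ that lie in bad eras. By the strong law of large numbers,
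$$Z=\sup_t(Z_t-2t/U)<\infty\quad\text{almost surely}.$$
The law of $Z$ does not depend on $f_0$. Choose $z_*$ such that $\mathbb P(Z\le z_*)\ge1-\delta$.

On this event, a kick at time $t$ has variance at most $5\nu_0e^{z_*+2t/U}$. By (15), $\|\nabla_t\|^2\ge Af_0^2e^{6t/U}$ for $t>U$, where $A>0$ does not depend on $f_0$ or $t$. So for large $f_0$, every kick has variance at most $\frac12\sigma_1^2\|\nabla_t\|^2$.

**Conclusion.** Modify the oracle as follows. If its prescribed variance ever exceeds $\frac12\sigma_1^2\|\nabla_t\|^2$, it returns exact gradients from then on. The modified oracle always satisfies Assumption 2, with strict inequality.

On $\{Z\le z_*\}$, the modification is never triggered, and (15) shows that the run diverges. Lemma 8 makes the oracle memoryless. ∎

## Appendix C. Proof of Proposition 5

Use the definitions of Section 4, now with $\mu=(1+\sigma_1^2)\lambda^2$ and $K=e(1+\sigma_1^2)$. Then (2) and Assumption 2 hold. It suffices to prove (7), since the rest of the proof uses $K$ and $\mu$ only through (2) and (7).

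Drop the time index. All matrices are diagonal, and (5) applies to each coordinate separately. Hence
$$Q_i^2\le\min\{u_i^2P_i/s,\ P_iQ_i\}.$$
By Cauchy–Schwarz,
$$\mathbb E_t|\langle\nabla,Qn\rangle|\le\sum_i|\partial_if|\,(\sigma_0+\sigma_1|\partial_if|)\sqrt{\mathbb E_tQ_i^2}\le\sigma_0\sqrt{\xi\,\mathbb E_t\ell/s}+\sigma_1\sqrt{\xi\,\mathbb E_t\theta}.$$
Since $\sigma_0\le s/6$, (6) gives
$$\begin{aligned}\mathbb E_t\langle\nabla,u\rangle&\ge\xi-\mathbb E_t\theta-\tfrac76\sqrt{s\xi\,\mathbb E_t\ell}-\sigma_1\sqrt{\xi\,\mathbb E_t\theta}\\&\ge\tfrac12\xi-\tfrac{49}{36}s\,\mathbb E_t\ell-(1+\sigma_1^2)\mathbb E_t\theta .\end{aligned}$$
This implies (7). ∎

## Appendix D. Proof of Theorem 6

Take $\eta=1$. By decreasing $L_1$ if necessary, assume that $\lambda\le1$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with all other parameters fixed.

The oracle first inflates the accumulator of one coordinate, which then barely moves. It next uses kicks to climb to a high plateau. Finally, AdaGrad must descend from that plateau along a slope of order $\varepsilon$.

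**Objective.** Use coordinates $x,z$, and $m=\lfloor(d-3)/3\rfloor\ge d/8$ triples of coordinates $y_i$. At least one coordinate remains for Lemma 8. For a small absolute constant $c_0\le1$, put
$$\beta=c_0L_1,\qquad v=\beta x+\beta^2\sum_{i=1}^{3m}\psi(y_i/\omega),\qquad M=\Big\lfloor\tfrac12\ln\tfrac1\varepsilon\Big\rfloor,\qquad R=\frac{m\beta^2M}8 .$$
Since $d\beta^2\le1$, we have $\|\nabla v\|\le C\beta$ and $\|\nabla^2v\|\le C\beta^2$. For small $\varepsilon$,
$$\varepsilon^{-c\lambda^2}\le e^R\le\varepsilon^{-1/16},\qquad c=c_0^2/136 .$$

Define a $C^2$ function $S$ by $S(0)=0$ and
$$S'(r)=\big(\max\{\varphi(r)-1,0\}\big)^2,\qquad\varphi(r)=\frac{\cosh R}{\cosh(r/2-2R)} .$$
It vanishes on $(-\infty,2R]$ and equals a constant $H$ on $[6R,\infty)$. We have $0\le S'\le e^{2R}$. Since $|\varphi'|\le\varphi/2$, we also have $|S''|\le2(1+S')$. Integrating over $|r-4R|\le2$ shows that $H\ge e^R$ for small $\varepsilon$.

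Let $\chi(r)=1/(1+e^{-r})$. For a constant $A\in(0,\Delta]$, put $\varepsilon'=6\varepsilon/A$ and
$$f=A\big[S(v)\chi(\varepsilon'z/H)+\chi(\varepsilon'z)\big].$$
Then $f\ge0$ and $f(0)=A/2\le\Delta$.

For small $\varepsilon$, we have $\varepsilon'\le\beta$ and $H\ge1$. The product rule, together with $0<\chi'\le\chi\le1$ and $|\chi''|\le1$, gives
$$\|\nabla^2f\|\le CA\beta^2\big(1+S'(v)\chi(\varepsilon'z/H)\big)=CA\beta^2+C\beta\,\partial_xf .$$
Choose $c_0$ so that $C\beta\le L_1/2$, and then $A$ so that $CA\beta^2\le L_0/2$. Lemma 7 gives Assumption 1.

Since $\chi'\le\frac14$, we have $0\le\partial_zf\le3\varepsilon$ everywhere. Since $\chi'\ge\frac16$ on $[-1,1]$,
$$\partial_zf\ge\varepsilon\quad\text{if }|z|\le1/\varepsilon',\text{ or if }v\ge6R\text{ and }|z|\le H/\varepsilon'.\tag{16}$$

**Oracle.** Put
$$\varsigma=\sigma_0/2,\qquad T_0=\lceil\varepsilon^{-3}\rceil,\qquad T_1=T_0+\lceil1/\varepsilon\rceil,\qquad T=e^R\varepsilon^{-4}.$$
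The oracle adds the following independent noises to the exact gradient.

- In coordinate $z$, it always adds $\pm\varsigma$ with a fair sign.
- In coordinate $x$, it does the same for $t\le T_0$.
- For $T_0<t\le T_1$, it kicks all triples simultaneously with probability $\varepsilon^{3/4}$, until this has happened $M$ times.

The coordinates $y_i$ stay in $\omega\mathbb Z$, where their partial derivatives vanish. Their noise has variance $O(\varepsilon^{3/4}e^M)=o(1)$. So the oracle is unbiased, with variance less than $\sigma_0^2$. Lemma 8 makes it memoryless.

**The climb.** For $t\le T_0$, we have $\partial_xf=0$ as long as $|\beta x|\le R$. During this time, $x$ is a symmetric random walk with total variance $O(\ln(1/\varepsilon))$. Since $R$ is of order $\ln(1/\varepsilon)$, Kolmogorov's inequality shows that $|\beta x|\le R$ throughout these steps, with probability $1-o(1)$.

The accumulator of $x$ is then at least $T_0\varsigma^2$. Since $\partial_xf=O(\varepsilon^{-1/8})$, the next $T_1-T_0$ steps move $x$ by
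$$O\big(\varepsilon^{-1}\cdot\varepsilon^{-1/8}\cdot\varepsilon^{3/2}\big)=o(1).$$

By Chebyshev's inequality, all $M$ rounds of kicks occur with probability $1-o(1)$. Together they raise $v$ by $m\beta^2M=8R$. Thus $v\ge7R-o(1)>6R$ after step $T_1$. From then on, $x$ and the $y_i$ do not move.

**The descent.** The stochastic gradient in coordinate $z$ has magnitude at least $\varsigma/2$. Its accumulator before step $t$ therefore satisfies $\nu\ge\nu_0+(t-1)\varsigma^2/4$.

The map $g\mapsto g/\sqrt{\nu+g^2}$ is odd and $\nu^{-1/2}$-Lipschitz. Hence step $t$ of $z$ is a martingale difference of variance $O(1/t)$, plus a term of size $O(\varepsilon/\sqrt t)$. By Doob's maximal inequality, with probability $1-o(1)$,
$$|z_t|\le\varepsilon^{-1/2}+O(\varepsilon\sqrt t)\qquad\text{for all }t\le T .$$

For $t\le T_1$, this bound is $O(\varepsilon^{-1/2})=o(1/\varepsilon')$. For $T_1<t\le T$, it is $O(e^{R/2}/\varepsilon)=o(H/\varepsilon')$. By (16), $\|\nabla f(w_t)\|\ge\varepsilon$ for all $t\le T$. Since $T\ge\varepsilon^{-4-c\lambda^2}$, the theorem follows. ∎
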